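# Averaging and Voting in Dynamic Strategy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to combine several estimates of an optimal rule for switching among strategies at a fixed cost. Cordoni, Sancetta and Zhao fit action values on a sample augmented with simulated actions, average the fits over repeated simulations, and leave the theory of this last step open. We find its worst-case regret for finite-state predictors with transition probabilities bounded below, using unpenalised regressions on indicators iterated to convergence. Let the sample size $n$ and the effective horizon $H$ be large, and let there be $N\le n$ fits. One fit has regret $O(n^{-1/2})$ per period, uniformly in $H$. With two strategies, the average has regret of order $\sqrt{\ln(2\min\{N,H\})/n}$. With three or more, the average of any $N\ge2$ fits has regret of order $\min\{1,H/\sqrt n\}$. For three or more strategies and fixed $N$, we characterise two classes of alternatives. Among monotone, location and scale equivariant summaries of the fitted values, only maxima avoid this loss. Among voting rules that choose a recommended strategy without looking at the predictors, only dictatorships do. Pooling the simulations inside each regression keeps the rate $n^{-1/2}$.

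## 1 Introduction

This paper is about combining several estimates of the same dynamic decision rule. In each period, a decision maker sees an exogenous state and holds one of $m$ strategies, paying a fixed cost at every change. Cordoni, Sancetta and Zhao (2023), henceforth CSZ, estimate the optimal rule from a single time series. They attach a simulated previous action to each observation and fit the action values by iterated regressions. We call one such fit a run. Since a run depends on the simulated actions, CSZ average the action values of $N$ runs, with $N=10$ in their application. They report that this helps in simulations, but that they have no theoretical result in its support (their Section S.2.3).

There is a reason for the difficulty. With $n$ observations and effective horizon $H=1/(1-\gamma)$, the values fitted by a run can be wrong by $H/\sqrt n$. Its policy nevertheless loses only about $1/\sqrt n$ per period, because those values nearly solve the Bellman equation. Averaging preserves the accuracy of the values, but not the equation. If two runs want to leave a poor strategy for different destinations, their average may rank both destinations below waiting. It then waits forever.

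We determine the size of this effect for the estimator of CSZ. We use a setting favourable to it: a finite-state predictor that mixes quickly, sub-Gaussian returns, an indicator basis, no ridge penalty and iteration to convergence. With three or more strategies and large $n$ and $H$, averaging raises the worst-case regret per period from $O(n^{-1/2})$ to the order $\min\{1,H/\sqrt n\}$. For $H\le\sqrt n$, the loss in discounted value is therefore of order $H^2/\sqrt n$. Thus the averaged estimator attains the factor $(1-\gamma)^{-2}$ in the error propagation bound of CSZ, although a single run does not. With two strategies, the price of averaging is the square root of a logarithm.

It is natural to try a median or a vote instead. We show that neither is a remedy with three or more strategies. The only monotone, location and scale equivariant summaries that keep the rate of one run are maxima over a fixed set of runs. The only voting rules that keep it, among those that select a recommended strategy without using the raw state, always follow the same run. The second result resembles the theorem of Arrow (1951). Here, however, all voters estimate the same objective, and we assume no transitivity. Dictatorship follows from a requirement on the rate of convergence.

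Averages and votes are standard devices in prediction (Breiman, 1996) and reinforcement learning (Wiering and van Hasselt, 2008; Anschel et al., 2017). The closest work is Laroche et al. (2017). They show that summing the action values of advisors with different rewards can make an agent stand still. Our first example uses their mechanism. We show that sampling error alone produces it, obtain matching bounds, and identify all the rules in our classes that escape it. Salgia and Chi (2024) show that infrequent averaging prevents federated Q-learning from gaining accuracy in the values. Our concern is that the policy becomes worse than those being combined. The upper bounds for one run and for the maximum rest on known arguments (Williams and Baird, 1993; Singh and Yee, 1994; Barreto et al., 2017).

Social choice has also been linked to reinforcement learning. Chourasia and Singla (2019) interpret ensemble methods as voting rules, and Alamdari et al. (2024) aggregate the policies of agents with different rewards. The combinatorial step in our voting theorem follows the ultrafilter approach of Kirman and Sondermann (1972), applied to graphs by Endriss and Grandi (2017). The new step is to derive its premises from small switching problems and the sampling distribution of the runs.

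Our contributions are thus the exact worst-case order of the averaged estimator, the two characterisations, and a positive result for two strategies. The last holds on any state space. It shows that averages and majority votes of approximate solutions of the Bellman equation lose no additional power of the horizon.

Section 2 sets up the problem and Section 3 defines the estimators. Section 4 gives two examples. Section 5 states the results and Section 6 concludes. The Appendix comments on the assumptions, and the Supplement contains the proofs.

## 2 Problem Setup

The raw state $X_t$ is a stationary Markov chain on $\mathcal X$ with transition kernel $p$, unaffected by the decisions. We write $\mathbb K$ for its transition operator. The strategies are $\mathcal A=\{0,\dots,m-1\}$. Strategy $b$, chosen at time $t$, returns
$$Y^b_{t+1}=r(X_t,b)+\xi^b_{t+1},$$
where $\xi^b_{t+1}$ is centred noise. If the previous strategy was $a$, the reward is $Y^b_{t+1}-c1_{\{a\ne b\}}$.

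A policy maps $(x,a)$ to a strategy. Its expected sum of rewards, discounted by $\gamma\in(0,1)$, is $V^\pi(x,a)$. The optimal action value $Q^*$ is the fixed point of
$$\mathbb TQ(x,a,b)=r(x,b)-c1_{\{a\ne b\}}+\gamma\,\mathbb KV(\cdot,b)(x),\qquad V(x,a)=\max_bQ(x,a,b),$$
and $V^*=\max_bQ^*$. The *residual* of $Q$ is $|Q-\mathbb TQ|_\infty$. A policy is *greedy* for $Q$ if it maximises $Q(x,a,\cdot)$ at every $(x,a)$. Ties may be broken in any fixed way.

Let $P$ be the product of the law of $X_t$ and the uniform law on $\mathcal A$. With $H=1/(1-\gamma)$, the regret per period is
$$\operatorname{Reg}(\pi)=H^{-1}|V^*-V^\pi|_{2,P}.$$
Apart from the factor $H^{-1}$, this is the loss used by CSZ.

## 3 Estimation Algorithm and Combination Rules

We observe $(X_t,Y_{t+1},X_{t+1})$ for $t=1,\dots,n$. Run $u\in\{1,\dots,N\}$ draws actions $(A_t^u)$ and forms the cells
$$I^u(x,a)=\{t\le n:X_t=x,\ A^u_{t-1}=a\}.$$
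With the cell indicators as regressors, and without penalty or capping, the algorithm of CSZ converges to the unique solution of
$$\hat Q^u(x,a,b)=\frac1{|I^u(x,a)|}\sum_{t\in I^u(x,a)}\Big[Y^b_{t+1}-c1_{\{a\ne b\}}+\gamma\hat V^u(X_{t+1},b)\Big],\tag{1}$$
where $\hat V^u=\max_b\hat Q^u$. An empty cell is given the value zero. Let $\pi^u$ be greedy for $\hat Q^u$. We consider four ways of using the runs.

**Averaging.** The policy $\bar\pi$ of CSZ is greedy for $\bar Q=N^{-1}\sum_u\hat Q^u$.

**Value rules.** A value rule is a map $F:\mathbb R^N\to\mathbb R$ that is nondecreasing in each argument and satisfies $F(sv+z\mathbf 1)=sF(v)+z$ for $s>0$ and $z\in\mathbb R$. The policy $\pi_F$ is greedy for $F(\hat Q^1,\dots,\hat Q^N)$, computed entry by entry. Examples are weighted means, trimmed means, the median, the minimum and the maximum.

**Voting rules.** A voting rule is a collection of maps $f_a:\mathcal A^N\to\mathcal A$, $a\in\mathcal A$, with $f_a(b_1,\dots,b_N)\in\{b_1,\dots,b_N\}$. Its policy is
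$$\pi_f(x,a)=f_a\big(\pi^1(x,a),\dots,\pi^N(x,a)\big).$$
The rule may weight the runs, favour some strategies, or favour the strategy currently held. It is a *dictatorship* if there is a run $u^*$ with $f_a(b_1,\dots,b_N)=b_{u^*}$ for all arguments.

**Pooling.** The $N$ augmented samples are stacked and (1) is solved once. The greedy policy is $\pi_{\rm pool}$.

## 4 Two Examples

**Example 1 (Waiting).** There is no predictor. Strategies $0,1,2$ have means $-c/4,0,0$ and independent standard normal noise. Let $\gamma\to1$ and then $n\to\infty$. Each run settles on whichever of strategies 1 and 2 did better in its own cell. From any other strategy, it moves to that favourite. The limits of $\hat Q^u(0,b)-\hat V^u(0)$ are as follows.

| | Stay in 0 | Move to 1 | Move to 2 |
|---|---|---|---|
| Run favouring 1 | $-c/4$ | $0$ | $-c$ |
| Run favouring 2 | $-c/4$ | $-c$ | $0$ |
| Average | $-c/4$ | $-c/2$ | $-c/2$ |

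Each run is optimal in the long run. Their average stays in strategy 0 and loses $c/4$ in every period. The estimated differences between strategies 1 and 2 have limiting correlation $1/3$ across runs. Hence two runs disagree with limiting probability $\arccos(1/3)/\pi\approx0.39$.

**Example 2 (Cycling).** Three strategies have equal unconditional means and are arranged in a cycle. From time to time, the predictor makes it cheap to move one step forward. Take three runs with three different favourites. Each moves forward when this is cheap, and stops at its favourite. At every strategy, two of the three runs want to move on. Each run switches at most twice, while the majority vote never stops switching.

## 5 Analysis of the Combination Rules

### 5.1 Assumptions

Fix $m\ge2$, $c\in(0,1/4]$ and $\kappa\in(0,1/3]$.

**Assumption 1 (Raw state).** The set $\mathcal X$ is finite and $p(x,x')\ge\kappa$ for all $x,x'$.

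**Assumption 2 (Returns).** We have $|r|\le1$. The vectors $\xi_t$ are i.i.d. and independent of the chain, with $\mathbb E\exp(z\xi^b_t)\le\exp(z^2/2)$ for all $z\in\mathbb R$ and $b\in\mathcal A$.

**Assumption 3 (Simulated actions).** The $A^u_t$ are i.i.d. uniform on $\mathcal A$ and independent of the data.

### 5.2 Additional Notation

We write $\operatorname{Risk}(\hat\pi)$ for the supremum of $\mathbb E\operatorname{Reg}(\hat\pi)$ over all models satisfying Assumptions 1–3. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $m,c,\kappa$. They never depend on $n$ or $H$. "Large $n$ and $H$" means that each exceeds such a constant. No relation between the two is imposed.

### 5.3 Results

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $N\le n$, and $n$ and $H$ are large. With constants that do not depend on $N$:*

1. *$\operatorname{Risk}(\pi^1)\lesssim n^{-1/2}$ and $\operatorname{Risk}(\pi_{\rm pool})\lesssim n^{-1/2}$.*
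2. *If $m=2$, then $\operatorname{Risk}(\bar\pi)\asymp\sqrt{\ln(2\min\{N,H\})/n}$.*
3. *If $m\ge3$ and $N\ge2$, then $\operatorname{Risk}(\bar\pi)\asymp\min\{1,H/\sqrt n\}$.*

With three strategies, a small regret $\epsilon$ requires $O(\epsilon^{-2})$ observations for one run, but order $H^2\epsilon^{-2}$ for an average. The lower bounds use models with no predictor at all.

In the next three results, $N$ is fixed. The constants may also depend on $N$ and on the rule.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $m\ge3$, and $n$ and $H$ are large. Let $F$ be a value rule. If $F(v)=\max_{u\in U}v_u$ for a nonempty set $U$ of runs, then $\operatorname{Risk}(\pi_F)\lesssim n^{-1/2}$. Otherwise, $\operatorname{Risk}(\pi_F)\asymp\min\{1,H/\sqrt n\}$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $m\ge3$, and $n$ and $H$ are large. Let $f$ be a voting rule. If $f$ is a dictatorship, then $\operatorname{Risk}(\pi_f)\lesssim n^{-1/2}$. Otherwise, $\operatorname{Risk}(\pi_f)\asymp\min\{1,H/\sqrt n\}$. The lower bound is attained with Gaussian noise and an i.i.d. predictor taking at most three values.*

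There are finitely many voting rules, so choosing one according to $n$ and $\gamma$ does not help. The proof also gives a statement that involves no estimation.

**Corollary 1.** *Let $m\ge3$ and let $f$ be a voting rule other than a dictatorship. For every large $H$, there are a model with at most three raw states and policies $\pi^1,\dots,\pi^N$ such that $\max_u|V^*-V^{\pi^u}|_\infty\lesssim1$ and $|V^*-V^{\pi_f}|_{2,P}\gtrsim H$.*

The restriction to three or more strategies is necessary. The next result does not use Assumptions 1–3.

**Theorem 4.** *Let $m=2$. Let the state space and the kernel be arbitrary, $r$ bounded, $c\ge0$ and $\gamma\in(0,1)$. Suppose that $Q^1,\dots,Q^N$ are bounded and have residuals at most $\epsilon$.*

1. *A greedy policy $\pi$ for their average satisfies $|V^*-V^\pi|_\infty\le10H\epsilon$.*
2. *If $N$ is odd, the majority vote $\pi$ of their greedy policies satisfies $|V^*-V^\pi|_\infty\le14NH\epsilon$.*

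## 6 Conclusion

In the setting studied here, the guarantee for one run does not extend to an average of runs uniformly in the horizon once there are three strategies. Among value rules and voting rules, only maxima and dictatorships avoid the loss. Stacking the simulated samples before solving the Bellman equation uses all the simulations and keeps the guarantee.

These are worst-case results. For a fixed discount factor and a fixed number of runs, all the rules remain root-$n$ consistent. Averaging may well help in a particular model, as CSZ found in their simulations. We have not obtained matching bounds for penalised regressions or general bases.

## Appendix: Remarks on Assumptions

**Assumption 1.** The condition gives geometric mixing and $|\mathcal X|\le1/\kappa$. The indicator basis spans all functions of $(x,a)$, so the approximation error is zero, as required in Theorem 1 of CSZ. With a single raw state, the basis spans the same space as their additive specification.

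**Assumption 2.** The bounds on $r$ and $c$ leave room for strategies that are never worth holding. We use these to extend examples from three strategies to any larger number. On the event $\mathcal E$ defined below, all iterates are bounded by $2H$. The results are therefore unchanged by capping at any level $B\ge2H$.

**Assumption 3.** This is the sampling scheme used in the application of CSZ. The runs share the data and differ only through the simulated actions.

## Supplement: Proofs

The letter $C$ denotes a constant whose value may change. In the lower bounds, we take $H\ge4$.

### S.1 Bellman Residuals

The first lemma collects standard facts. Its last point is the generalised policy improvement argument of Barreto et al. (2017).

**Lemma S.1.** *Let $Q^1,\dots,Q^N$ have residuals at most $\epsilon$.*

1. *$|Q^u-Q^*|_\infty\le H\epsilon$.*
2. *If $Q^*(x,a,\pi(x,a))\ge V^*(x,a)-\eta$ everywhere, then $V^*-V^\pi\le H\eta$.*
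3. *A greedy policy $\pi$ for $\max_uQ^u$ satisfies $V^*-V^\pi\le2H\epsilon$.*

**Proof.** Point 1 holds because $\mathbb T$ is a $\gamma$-contraction. Next, suppose that a bounded $V$ satisfies
$$V(x,a)\le r(x,b)-c1_{\{a\ne b\}}+\gamma\mathbb KV(\cdot,b)(x)+\eta,\qquad b=\pi(x,a).$$
Iteration gives $V\le V^\pi+H\eta$. Taking $V=V^*$ proves Point 2. For Point 3, the inequality holds with $V=\max_{u,b}Q^u$ and $\eta=\epsilon$, and Point 1 gives $V\ge V^*-H\epsilon$. ∎

Put $e^u=\hat Q^u-\mathbb T\hat Q^u$, $\epsilon_u=|e^u|_\infty$ and $\bar\epsilon=N^{-1}\sum_u\epsilon_u$. The previous strategy enters $\mathbb T\hat Q^u$ only through the cost. Hence
$$|\hat V^u(x,a)-\hat V^u(x,a')|\le c+2\epsilon_u.\tag{S.1}$$

Let $\zeta^u(x,a,b)$ be the mean of $\xi^b_{t+1}$ over $I^u(x,a)$, and put $\alpha_u=|\zeta^u|_\infty$. Let $\beta_u$ be the largest $\ell_1$ distance between the empirical transition law in a cell $I^u(x,a)$ and $p(x,\cdot)$. Let $\mathcal E$ be the event that, in every run, all cells have at least $\kappa n/(2m)$ elements and $\alpha_u,\beta_u\le\kappa/20$.

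**Lemma S.2.** *Under Assumptions 1–3, $\Pr(\mathcal E^c)\le CNe^{-n/C}$. On $\mathcal E$,*
$$\epsilon_u\le1/9,\qquad|e^u-\zeta^u|_\infty\le2\beta_u/\kappa.$$
*Moreover, $\Pr(\mathcal E,\ \alpha_u+\beta_u+\epsilon_u>z/\sqrt n)\le Ce^{-z^2/C}$ for $z>0$.*

**Proof.** Given the past, each date falls in a specified cell with probability at least $\kappa/m$. Azuma's inequality therefore controls the cell sizes. It also applies to the martingales
$$\sum_t1_{\{t\in I^u(x,a)\}}\big(1_{\{X_{t+1}=x'\}}-p(x,x')\big).$$
Given the states and actions, $\zeta^u(x,a,b)$ is sub-Gaussian with variance proxy $1/|I^u(x,a)|$. These facts give the bound on $\Pr(\mathcal E^c)$ and the tails of $\alpha_u$ and $\beta_u$.

Let $\omega=\max_{a,x,x'}|\hat V^u(x,a)-\hat V^u(x',a)|$. Any two rows of $p$ are within total variation distance $1-\kappa$. Thus $\omega\le2+2\epsilon_u+(1-\kappa)\omega$. By (1),
$$|e^u-\zeta^u|_\infty\le\beta_u\omega/2\le\beta_u(1+\epsilon_u)/\kappa.$$
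On $\mathcal E$, this gives $\epsilon_u\le(1+\epsilon_u)/10$. The remaining claims follow. ∎

### S.2 Proof of Theorem 4

Write $d=r(\cdot,1)-r(\cdot,0)$, and let $[z]_c$ be $z$ clipped to $[-c,c]$. The operator $\mathbb G=(1-\gamma)\sum_{t\ge0}\gamma^t\mathbb K^t$ is positive and preserves constants.

**Lemma S.3.** *Let $D$ and $W$ be bounded functions on $\mathcal X$, with $|W|\le c$. Suppose that $\pi(x,a)$ maximises $bD(x)-c|b-a|$ over $b\in\{0,1\}$ to within $\eta$. Then, for each $a$,*
$$H^{-1}(V^*-V^\pi)(\cdot,a)\le\eta+\mathbb G\big|[D]_c-W\big|+2\,\mathbb G\big|D-d-\gamma\mathbb KW\big|.$$

**Proof.** Put $\Delta=[D]_c-W$, $s=D-d-\gamma\mathbb KW$ and $g=D-W-s$. Then $d=g+W-\gamma\mathbb KW$. Consider any policy, with actions $a_0,a_1,\dots$, started from $X_0=x$ and $a_{-1}=a$. Summation by parts shows that its value is
$$H\,\mathbb Gr(\cdot,0)(x)+aW(x)+\mathbb E\sum_{t\ge0}\gamma^t\big[a_tg(X_t)+(a_t-a_{t-1})W(X_t)-c|a_t-a_{t-1}|\big].$$
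For every policy, the bracket is at most $g_+\le(D-c)_++\Delta_++|s|$.

Now $\max_b\{bD-c|b-a|\}=(D-c)_++a[D]_c$. So under $\pi$ the bracket is at least $(D-c)_++a_{t-1}\Delta-\eta-|s|$. The two bounds differ by at most $|\Delta|+\eta+2|s|$. The law of $(X_t)$ is the same under all policies, which gives the result. ∎

Define $\lambda(D)=D-[D]_c$ and $\operatorname{res}(D)=D-d-\gamma\mathbb K[D]_c$. Then
$$\mathbb G\operatorname{res}(D)=\mathbb G\lambda(D)+(1-\gamma)[D]_c-\mathbb Gd.\tag{S.2}$$
The first two terms on the right are nondecreasing in $D$. We use this to turn order comparisons into integral bounds, in the spirit of Crandall and Tartar (1980).

Let $V^u=\max_bQ^u$ and $D^u=d+\gamma\mathbb K(V^u(\cdot,1)-V^u(\cdot,0))$. The residual bound implies
$$\begin{aligned}\big|Q^u(\cdot,a,1)-Q^u(\cdot,a,0)-D^u+c(1-2a)\big|&\le2\epsilon,\\ \big|V^u(\cdot,1)-V^u(\cdot,0)-[D^u]_c\big|&\le2\epsilon.\end{aligned}\tag{S.3}$$
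In particular, $|\operatorname{res}(D^u)|\le2\epsilon$. The map $D\mapsto d+\gamma\mathbb K[D]_c$ is a monotone contraction. Hence the equations $\operatorname{res}(D^\pm)=\pm2\epsilon$ have unique bounded solutions, and $D^-\le D^u\le D^+$ for every $u$. By (S.2),
$$\mathbb G\big(\lambda(D^+)-\lambda(D^-)\big)\le4\epsilon.\tag{S.4}$$

**Point 1.** Apply Lemma S.3 with $D=N^{-1}\sum_uD^u$ and $W=N^{-1}\sum_u[D^u]_c$. By (S.3), we may take $\eta=2\epsilon$. Also $|D-d-\gamma\mathbb KW|\le2\epsilon$. Finally,
$$[D]_c-W=N^{-1}\sum_u\lambda(D^u)-\lambda(D).$$
Both terms on the right lie between $\lambda(D^-)$ and $\lambda(D^+)$. By (S.4), the bound in the lemma is at most $2\epsilon+4\epsilon+4\epsilon$.

**Point 2.** Let $D_{(1)}\ge\dots\ge D_{(N)}$ be the pointwise order statistics, and put $S_k=\sum_{j\le k}\operatorname{res}(D_{(j)})$. Fix $x$, and let $U$ index the $k$ largest values $D^u(x)$. At every state, $\sum_{u\in U}[D^u]_c\le\sum_{j\le k}[D_{(j)}]_c$. Hence
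$$S_k(x)\le\sum_{u\in U}\operatorname{res}(D^u)(x)\le2k\epsilon.$$
Since $D_{(j)}\ge D^-$, (S.2) gives $\mathbb GS_k\ge-2k\epsilon$. As $|S_k|\le4k\epsilon-S_k$, we obtain $\mathbb G|S_k|\le6k\epsilon$.

Take $k=(N+1)/2$. The median $D=D_{(k)}$ has $\operatorname{res}(D)=S_k-S_{k-1}$, so $\mathbb G|\operatorname{res}(D)|\le6N\epsilon$. By (S.3), the majority vote satisfies the hypothesis of Lemma S.3 for this $D$ with $\eta=2\epsilon$. With $W=[D]_c$, the bound is $(2+12N)\epsilon\le14N\epsilon$. ∎

### S.3 Upper Bounds in Theorems 1–3

Regret never exceeds 3. By Lemma S.2, the event $\mathcal E^c$ contributes $O(n^{-1/2})$, so we work on $\mathcal E$.

**One run, maxima and pooling.** For one run, or a maximum over a fixed set of runs, use Point 3 of Lemma S.1 and Lemma S.2. The cell errors of the pooled estimator are weighted averages of those of the runs, with weights at most $2m/(\kappa N)$. The second paragraph of the proof of Lemma S.2 applies to it and bounds its residual by $CN^{-1}\sum_u(\alpha_u+\beta_u)$. The same argument then gives the rate $n^{-1/2}$.

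**General rules.** Points 1 and 2 of Lemma S.1 give $\operatorname{Reg}(\bar\pi)\le2H\bar\epsilon$. They also give regret at most $2H\max_u\epsilon_u$ for every value rule and every voting rule. Indeed, a value rule lies between the minimum and the maximum of its arguments, and a voting rule selects the choice of some run. Taking expectations gives the bounds of order $\min\{1,H/\sqrt n\}$.

**Averaging with two strategies.** Theorem 4 gives $\operatorname{Reg}(\bar\pi)\le10\max_u\epsilon_u$. The expectation on $\mathcal E$ is $O(\sqrt{\ln(2N)/n})$.

To replace $N$ by $H$, fix $\eta>0$. Set $\tilde Q^u=\hat Q^u$ if $\epsilon_u\le\eta$, and $\tilde Q^u=Q^*$ otherwise. The function $h=\bar Q-N^{-1}\sum_u\tilde Q^u$ satisfies
$$|h|_\infty\le HN^{-1}\sum_u\epsilon_u1_{\{\epsilon_u>\eta\}}.$$
Now $\bar Q$ is the average of the functions $\tilde Q^u+h$, whose residuals are at most $\eta+2|h|_\infty$. For $\eta=C\sqrt{\ln(2H)/n}$ with $C$ large, Lemma S.2 gives $\mathbb E1_{\mathcal E}|h|_\infty\lesssim n^{-1/2}$. Apply Theorem 4 again. ∎

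### S.4 Prescribing the Estimation Errors

Call a model *Gaussian* if the raw states are i.i.d. uniform on at most three points and the $\xi^b_t$ are i.i.d. normal with variance $\sigma^2$. We take $\sigma=1$, except that any $\sigma\in(0,1]$ is allowed when there is a single raw state.

**Lemma S.4.** *Fix $N$. Let $\mathcal J$ be a set of triples $(x,a,b)$ that omits at least one $a$ for each $(x,b)$. There is a constant $C_1$ with the following property. For any numbers $\theta^u(x,a,b)$, there are $p_0>0$ and $C_2\ge1$ such that, in every Gaussian model and for large $n$, the following has probability at least $p_0$: the event $\mathcal E$ holds and, for all $u$,*
$$\Big|\frac{\sqrt n}{\sigma}e^u-\theta^u\Big|\le C_1\ \text{ on }\mathcal J,\qquad\epsilon_u\le\frac{C_2\sigma}{\sqrt n}.$$
*None of the constants depends on $r$, $\gamma$ or $\sigma$.*

**Proof.** Condition on the states and the simulated actions. The variables $\sqrt n\,\zeta^u(x,a,b)/\sigma$ are jointly normal, and independent across different pairs $(x,b)$. Within one pair, the covariance of the entries $(u,a)$ and $(v,a')$ is
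$$\frac{n\,|I^u(x,a)\cap I^v(x,a')|}{|I^u(x,a)|\,|I^v(x,a')|}\longrightarrow|\mathcal X|m^2\Pr(A_0^u=a,\ A_0^v=a')$$
in probability. The limit is proportional to the Gram matrix of the indicators $1_{\{A_0^u=a\}}$. Those indexed by $\mathcal J$ are linearly independent, as one sees by giving all runs but one the omitted action. So the limiting covariance on $\mathcal J$ is positive definite.

For large $n$, there is therefore an event of probability at least $1/2$, determined by the states and actions, on which three properties hold:

- The cells are as large as $\mathcal E$ requires.
- We have $\max_u\beta_u\le C/\sqrt n$.
- The eigenvalues of the covariance on $\mathcal J$ are bounded away from zero and infinity.

On this event, the conditional probability that $|\sqrt n\,\zeta^u/\sigma-\theta^u|\le1$ on $\mathcal J$ for all $u$ is at least some $4p_0>0$. Requiring also $\max_u\alpha_u\le C'\sigma/\sqrt n$ removes probability at most $p_0$ if $C'$ is large. Lemma S.2 now gives the claim with $C_1=1+2C/\kappa$, since $\beta_u=0$ when there is one raw state. ∎

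Several constructions use only a subset $\mathcal B$ of the strategies, with $r\ge-1/2$ on $\mathcal B$. We give every other strategy $b$ the mean return $-1$. On $\mathcal E$, (S.1) gives
$$\hat Q^u(x,a,b)-\hat Q^u(x,a,a)\le-\tfrac12+4\epsilon_u\le-\tfrac1{18},\qquad a\in\mathcal B.$$
Thus no run, value rule or voting rule leaves $\mathcal B$, and we can ignore the other strategies.

### S.5 Lower Bounds in Theorems 1 and 2

In this section there is a single raw state, which we drop from the notation.

**A model with three strategies.** Take the Gaussian model with $\mathcal B=\{0,1,2\}$ and
$$r(0)=-c/H-\ell,\qquad r(1)=r(2)=0,\qquad0<\ell\le c/8.$$
Here $V^*(0)=-c$, while staying in 0 is worth $-c-H\ell$. A policy that stays in 0 therefore has regret at least $\ell/\sqrt m$.

By Lemma S.1, $\hat V^u(0)\le-c+H\epsilon_u$. Hence every run satisfies
$$\hat Q^u(0,0)=\hat V^u(0)-\ell+e^u(0,0)-\frac{c+\hat V^u(0)}H\ge\hat V^u(0)-\ell-2\epsilon_u.\tag{S.5}$$

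Apply Lemma S.4 with $\mathcal J=\{(1,1),(2,2)\}$ and targets specified below. Then choose $\sigma$ so that
$$s:=H\sigma/\sqrt n=\min\{H/\sqrt n,\ c/(8C_2)\}.$$
On the event of that lemma, $H\epsilon_u\le c/8$. Under $Q^*$, leaving strategy 1 or 2 loses at least $c$, so no run leaves either. Thus, for $b=1,2$,
$$\hat V^u(b)=He^u(b,b),\qquad\hat Q^u(0,b)=-c+e^u(0,b)+(H-1)e^u(b,b).$$
For $H>2C_2$, it follows that
$$\big|\hat Q^u(0,b)+c-s\,\theta^u(b,b)\big|\le(C_1+1)s,\qquad b=1,2.\tag{S.6}$$

**Proof for Theorem 2.** Write $\vee$ for the coordinatewise maximum. Suppose first that $F(v\vee w)=F(v)\vee F(w)$ for all $v,w$. Let $\mu_u\in[0,1]$ be the value of $F$ at the $u$th unit vector. Then $F(v)=\max_u\mu_uv_u$ for $v\ge0$. For any $v$ and all large $z$,
$$F(v)=F(v+z\mathbf1)-z=\max_u\{\mu_uv_u-(1-\mu_u)z\}.$$
Letting $z\to\infty$ shows that $F$ is the maximum over the nonempty set $\{u:\mu_u=1\}$.

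For any other value rule, monotonicity and scaling give $v,w$ with
$$F(v\vee w)-\big(F(v)\vee F(w)\big)=2C_1+4.$$
Set $\theta^u(1,1)=v_u$, $\theta^u(2,2)=w_u$ and $\ell=s$. By (S.5) and (S.6), the combined value of staying in 0 exceeds that of either move by at least
$$(2C_1+4)s-2(C_1+1)s-s-2C_2s/H>0.$$
Hence $\pi_F$ stays in 0 with probability at least $p_0$, and $\operatorname{Risk}(\pi_F)\gtrsim s$. ∎

**Proof for Point 3 of Theorem 1.** We need constants that do not depend on $N$. Apply Lemma S.4 to two runs, with $\theta^1(1,1)=\theta^2(2,2)=2C_1+3$ and the other two targets zero. Form $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of runs. Call a pair *split* if the event of the lemma holds for it. By (S.6), one run in a split pair has $\hat V^u(0)-\hat Q^u(0,2)\ge s$. The other has $\hat V^u(0)-\hat Q^u(0,1)\ge s$.

The expected fraction of split pairs is at least $p_0$. So the fraction is at least $p_0/2$ with probability at least $p_0/2$. Since $e^u=\zeta^u$ in this model, $\mathbb E1_{\mathcal E}\bar\epsilon\lesssim\sigma/\sqrt n=s/H$. By Markov's inequality, with probability at least $p_0/4$ we have in addition $\mathcal E$ and $\bar\epsilon\le Cs/H$.

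On this event, average (S.5) and use $\hat V^u(0)\ge\hat Q^u(0,b)$ for the remaining runs. This gives
$$\bar Q(0,0)-\bar Q(0,b)\ge p_0s/6-\ell-2Cs/H,\qquad b=1,2.$$
With $\ell=p_0s/12$, the right side is positive for large $H$. Thus $\operatorname{Risk}(\bar\pi)\gtrsim s$. ∎

**Proof for Point 2 of Theorem 1.** Put $M=\min\{N,H\}$, $z=\sqrt{\ln(2M)}/8$ and $\Delta=z/\sqrt n$. Strategy 0 returns zero. Strategy 1 returns $c/H+\Delta+\xi_t$, where the $\xi_t$ are independent fair signs. A policy that stays in 0 has regret at least $\Delta/\sqrt2$.

Work on $\mathcal E$, and write $W^u=\hat V^u(1)-\hat V^u(0)$. Then
$$\hat Q^u(0,1)-\hat Q^u(0,0)=\Delta+\zeta^u(0,1)-\gamma(c-W^u).$$
By (S.1), this is at most $\Delta+3\epsilon_u$.

Say that run $u$ *dissents* if $\zeta^u(1,1)\le-2\Delta$. We have $\hat V^u(0)\ge0$, and $\hat V^u(1)$ equals either $c+H(\Delta+\zeta^u(1,1))$ or $-c+\gamma\hat V^u(0)$. So a dissenting run has $c-W^u\ge\min\{H\Delta,2c\}$. If $\phi$ is the fraction of dissenting runs, then
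$$\bar Q(0,1)-\bar Q(0,0)\le\Delta+3\bar\epsilon-\gamma\phi\min\{H\Delta,2c\}.\tag{S.7}$$

Condition on returns with $\sum_{t\le n}\xi_{t+1}\le0$, an event of probability at least $1/2$. The runs are then independent. In each run, the sum of the noise over $I^u(1)$ equals $\frac12\sum_t\xi_{t+1}$ plus half a sum of $n$ fair signs. The run dissents if the latter sum is at most $-4z\sqrt n$. By the Berry–Esseen theorem, this has probability
$$q\ge\Phi(-4z)-n^{-1/2}\gtrsim M^{-1/4}.$$
Here $\Phi$ is the standard normal distribution function, and we used $\Phi(-y)\gtrsim e^{-y^2}$ and $M\le n$.

Since $Nq\gtrsim1$, the Paley–Zygmund inequality gives $\phi\ge q/2$ with probability bounded away from zero. By Lemma S.2 and Markov's inequality, this remains so if we also require $\mathcal E$ and $\bar\epsilon\le C/\sqrt n$. The right side of (S.7), multiplied by $\sqrt n$, is then at most
$$z+C-C^{-1}\min\{H^{3/4}z,\ n^{1/4}\}.$$
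This is negative for large $n$ and $H$, because $1\lesssim z\lesssim\sqrt{\ln n}$. Thus $\operatorname{Risk}(\bar\pi)\gtrsim\Delta$. ∎

### S.6 Lower Bound in Theorem 3 and Proof of Corollary 1

We first give four conditions that force a dictatorship. We then show that a rule violating any of them has large regret.

For a profile $\mathbf b\in\mathcal A^N$, put $B_a=\{u:b_u=a\}$. For $i\ne k$, let $\mathcal W_{ik}$ consist of the sets $S$ of runs such that $f_i$ selects $k$ when $S$ recommends $k$ and all other runs recommend $i$. This family contains the set of all runs and does not contain the empty set.

**Lemma S.5.** *Let $m\ge3$. A voting rule is a dictatorship if the following hold for all distinct $i,j,k$ and all profiles $\mathbf b$.*

- *(V1) If $f_i(\mathbf b)=k$, then $B_k^c\notin\mathcal W_{ki}$.*
- *(V2) If $\mathbf b\in\{i,j,k\}^N$, then at least one of $B_i^c\in\mathcal W_{ij}$, $B_j^c\in\mathcal W_{jk}$ and $B_k^c\in\mathcal W_{ki}$ fails.*
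- *(V3) If $\mathbf b\in\{i,j,k\}^N$, then $f_a(\mathbf b)=a$ for some $a\in\{i,j,k\}$.*
- *(V4) If $f_i(\mathbf b)=i$, then $B_i\cup B_k\in\mathcal W_{ik}$.*

**Proof.** Applying (V4) and then (V1) to profiles with two values gives
$$S\notin\mathcal W_{ij}\ \Longrightarrow\ S^c\in\mathcal W_{ik}\ \Longrightarrow\ S\notin\mathcal W_{ki}.\tag{S.8}$$
Rotating the indices, we obtain $\mathcal W_{ij}=\mathcal W_{jk}=\mathcal W_{ki}$. By (V2) with $B_k$ empty, this family cannot contain both a set and its complement. The first implication in (S.8), applied to complements, then gives $\mathcal W_{ij}\subseteq\mathcal W_{ik}$. Since the indices are arbitrary, all the families equal one family $\mathcal W$. It contains exactly one of $S$ and $S^c$ for each $S$.

Consider a partition of the runs into three parts, possibly empty. By (V2), at least one part is in $\mathcal W$. By (V3) and (V4), two of the parts have complements in $\mathcal W$. So exactly one part is in $\mathcal W$.

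This property characterises ultrafilters (Galvin and Horn, 1970), and the finite case is short. A smallest member of $\mathcal W$ must be a singleton $\{u^*\}$, since otherwise we could split it in two and find a smaller member. Any set that omits $u^*$ belongs to a three-part partition together with $\{u^*\}$, so it is not in $\mathcal W$.

If $f_i(\mathbf b)=k\ne i$, then (V1) gives $B_k\in\mathcal W$, so $b_{u^*}=k$. If $f_i(\mathbf b)=i$, then (V4) gives $u^*\in B_i\cup B_k$ for at least two values of $k\ne i$, so $b_{u^*}=i$. ∎

We next describe a single run in a Gaussian model, and drop the index $u$. All strategies below belong to the active set $\mathcal B$. Let $\mathbb E_x$ be the uniform average over raw states. Define
$$v_a=\mathbb E_x\hat V(x,a),\qquad g_a=\mathbb E_x[r(x,a)+e(x,a,a)],\qquad\delta=\tfrac18\min\{c,H/\sqrt n\}.$$
For $b\ne a$, the *net cost* of a switch is $\tilde c(x,a,b)=c+r(x,a)-r(x,b)$. We say that the run *favours* $\tau$ if $g_\tau\ge g_a+n^{-1/2}$ for all $a\ne\tau$.

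**Lemma S.6.** *Suppose that $\mathcal E$ holds, the run favours $\tau$, and all net costs exceed $2\epsilon$. Put $w_a=\gamma(v_\tau-v_a)$.*

1. *The run never leaves $\tau$. Moreover, $v_\tau=Hg_\tau$ and $w_a\ge0$ for all $a$.*
2. *If it never leaves $a\ne\tau$, then $w_a\ge4\delta$.*
3. *If it switches from $a$ to $b$ at $x$, then $w_a\ge w_b+\tilde c(x,a,b)-2\epsilon$.*
4. *For all $x$ and $b\ne a$, we have $w_a\le w_b+\tilde c(x,a,b)+2\epsilon+3(g_\tau-g_a)$.*

**Proof.** Put $G(x,a,b)=\hat Q(x,a,b)-\hat Q(x,a,a)$. For $b\ne a$, this is within $2\epsilon$ of $\gamma(v_b-v_a)-\tilde c(x,a,b)$, which proves Point 3. Averaging $\hat V(x,a)=\hat Q(x,a,a)+\max_bG(x,a,b)$ gives
$$v_a/H=g_a+\mathbb E_x\max_bG(x,a,b).\tag{S.9}$$
A maximiser $a$ of $v_a$ is never left, because the net costs exceed $2\epsilon$. It therefore satisfies $Hg_a=v_a\ge v_\tau\ge Hg_\tau$, so $a=\tau$. This proves Point 1.

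Under the hypothesis of Point 2, $w_a=\gamma H(g_\tau-g_a)\ge4\delta$. Finally, there are at most three raw states and $\max_bG\ge0$. Hence (S.9) gives $G(x,a,b)\le3(g_\tau-g_a)$, which proves Point 4. ∎

**Proof for Theorem 3.** Let $f$ be a rule other than a dictatorship. By Lemma S.5, it violates one of (V1)–(V4) at some profile $\mathbf b$.

In each case, we assign a favourite $\tau_u$ to each run. We apply Lemma S.4 with targets $\theta^u(x,a,a)=(2C_1+1)1_{\{a=\tau_u\}}$, modified as stated in the last case, and work on the event of that lemma. For large $n$ and $H$, both $\epsilon_u$ and $n^{-1/2}$ are at most $\delta/30$. It suffices to show that $\operatorname{Reg}(\pi_f)\gtrsim\delta$ on this event.

*Violations of (V1)–(V3).* Take $\tau_u=b_u$ and put $h=c-\delta$. Use the corresponding model below.

- For (V1), let $\mathcal B=\mathcal A$ and $\mathcal X=\{1,2\}$. Set $r(1,i)=-h$, $r(2,i)=h$, and all other means zero.
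- For (V2), let $\mathcal B=\mathcal X=\{i,j,k\}$. Write $a^+$ for the successor of $a$ in the cycle $(i,j,k)$. At raw state $a$, set $r(a,a)=-h/2$, $r(a,a^+)=h/2$, and the third mean zero.
- For (V3), let $\mathcal B=\mathcal X=\{i,j,k\}$. Set $r(a,a)=-2h/3$ and $r(a,b)=h/3$ for $b\ne a$.

In each model, $\mathbb E_xr(x,a)=0$ on $\mathcal B$, so run $u$ favours $b_u$. Every net cost is either $\delta$, in which case we call the switch *cheap*, or at least $c/2\ge4\delta$. The cheap switches are as follows.

| Model | Cheap switches |
|---|---|
| (V1) | Out of $i$ at state 1, and into $i$ at state 2 |
| (V2) | From $a$ to $a^+$ at state $a$ |
| (V3) | Out of $a$ at state $a$ |

Fix a run. Let $\nu(a)\le2$ be the least number of cheap switches leading from $a$ to its favourite $\tau$. Since $g_\tau-g_a\le2\epsilon$, Point 4 of Lemma S.6 gives
$$w_a\le\nu(a)\delta+16\epsilon<3\delta.\tag{S.10}$$
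By Points 2 and 3, the run leaves each $a\ne\tau$ at some raw state and uses only cheap switches. Each of its switches lowers $w$ by at least $\delta-2\epsilon$. Following them from $b$ therefore leads to $\tau$, and $w_b\ge\nu(b)(\delta-2\epsilon)$.

A recommended switch with $\nu(b)\ge\nu(a)$ would give $w_a\ge(\nu(a)+1)(\delta-2\epsilon)$. This contradicts (S.10), because $22\epsilon<\delta$. So every recommended switch reduces $\nu$. For each $a\ne\tau$, exactly one cheap pair $(x,b)$ does so. The policy of the run is thus determined.

We can now read off the votes.

- In the model for (V1), the profile at $(1,i)$ is $\mathbf b$. At $(2,k)$, the runs in $B_k^c$ recommend $i$ and the others stay. All runs stay at $(2,i)$ and $(1,k)$. Hence $\pi_f$ alternates between $i$ and $k$.
- In the model for (V2), the runs in $B_a^c$ recommend $a^+$ at $(a,a)$ and the others stay. Hence $\pi_f$ goes round the cycle.
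- In the model for (V3), the profile at $(a,a)$ is $\mathbf b$. Hence $\pi_f$ leaves $a$ at raw state $a$, for every $a\in\mathcal B$.

In all three cases, $\pi_f$ started from strategy $i$ switches with probability at least $1/3$ in every period after the first. The expected reward given $(x,a)$ is $r(x,a)$ less the net cost of any switch. After the first period, the term $r(x,a)$ has mean zero, because the raw states are independent. Comparison with never switching gives $V^*(x,i)-V^{\pi_f}(x,i)\ge\gamma H\delta/3$.

*Violation of (V4).* Now $f_i(\mathbf b)=i$ and $B_i\cup B_k\notin\mathcal W_{ik}$. Let $\mathcal B=\mathcal A$ and $\mathcal X=\{1,2\}$, with the following mean returns.

| Raw state | Strategy $i$ | Strategy $k$ | Any other strategy |
|---|---|---|---|
| 1 | $-c/H$ | $0$ | $\delta$ |
| 2 | $-c/H-\delta/2$ | $0$ | $-\delta$ |

Take $\tau_u=k$ for $u\in B_i$, and $\tau_u=b_u$ otherwise. Use $\mathcal J=\{(x,a,b):a\in\{i,b\}\}$, which is allowed because $m\ge3$. Set $\theta^u(x,i,b)=0$ for $b\ne i$. Change $\theta^u(1,i,i)$ to $6C_1+2$ for $u\in B_i$, and to $-(6C_1+2)$ otherwise.

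Strategy $i$ has unconditional mean below $-\delta/4$ and the others have mean zero. So run $u$ favours $\tau_u$. All net costs are at least $c/2$. Points 2 and 3 of Lemma S.6 then give $w_b\ge4\delta-2\epsilon$ for $b\ne\tau$. The mean returns of the strategies other than $i$ differ by at most $\delta$. Hence a run holding $i$ either stays or moves to its favourite.

Write $G(x)=\hat Q(x,i,\tau)-\hat Q(x,i,i)$, with positive and negative parts $G_+$ and $G_-$. Then $v_i=\mathbb E_x\hat Q(x,i,\tau)+\mathbb E_xG_-$. Using $v_\tau=Hg_\tau$, we obtain
$$G(x)=L(x)-\gamma\,\mathbb E_xG_-,\tag{S.11}$$
where
$$L(x)=\big[r(x,\tau)-r(x,i)-c/H\big]+\big[e(x,i,\tau)-\gamma\mathbb E_xe(x,i,\tau)+\gamma g_\tau\big]-e(x,i,i).$$
Equation (S.11) has three consequences.

- The run stays wherever $L<0$.
- If $\mathbb E_xL>0$, then $\mathbb E_xG_+=\mathbb E_xL+(1-\gamma)\mathbb E_xG_->0$. So the run moves at the state where $L$ is larger.
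- If $L>0$ at both states, then $G_-\le\gamma\mathbb E_xG_-$. So $G_-=0$ and the run moves at both.

At states $(1,2)$, the first bracket in $L$ equals $(0,\delta/2)$ if $\tau=k$, and $(\delta,-\delta/2)$ otherwise. The remaining terms total at most $4\epsilon$ in absolute value. Thus a run with $\tau\ne k$ moves at state 1 and stays at state 2. A run with $\tau=k$ moves at state 2.

It remains to consider $\tau=k$ at state 1. The second bracket is at most $(5C_1+1)/\sqrt n$ in absolute value, while $|e(1,i,i)|\ge(5C_1+2)/\sqrt n$. By our choice of signs, the runs in $B_i$ stay and those in $B_k$ move.

The profile at $(1,i)$ is therefore $\mathbf b$. At $(2,i)$, the runs in $B_i\cup B_k$ recommend $k$ and the others stay. So $\pi_f$ stays in $i$ at both states, and is worth at most $-c-\gamma H\delta/4$. Moving to $k$ and holding it is worth $-c$. Hence $\operatorname{Reg}(\pi_f)\gtrsim\delta$ in this case too. ∎

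**Proof of Corollary 1.** Take $n=\lceil H^2\rceil$ and any outcome in the event used above. Then $\delta\asymp1$, while Point 3 of Lemma S.1 gives $|V^*-V^{\pi^u}|_\infty\le2H\epsilon_u\le2C_2$. ∎
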